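# A Short Proof of Oracle Convergence for Conformal Prediction Under Nonignorable Missingness

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yi, Zhang, Tang and Wang (2026) showed that a localized, propensity-weighted conformal set converges to the highest prediction density set and has asymptotic conditional coverage when responses are missing not at random. This paper gives a short, self-contained proof of that theorem. A new response belongs to the conformal set exactly when a certain sum of conditionally independent terms is positive. Computing one mean and one variance shows that the normalized sum approaches $U-\alpha$, where $U$ is the uniform variable that decides membership in the oracle set. The proof needs neither convergence of empirical quantiles nor a uniform law of large numbers. It also weakens the hypotheses: consistency in probability at the test point replaces uniform consistency, and continuity replaces a Lipschitz condition that excludes Gaussian errors. The same sum yields the accompanying finite-sample coverage bounds, with corrected constants.

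*Key words and phrases:* Conditional coverage; Highest density set; Inverse probability weighting; Missing not at random; Probability integral transform.

## 1. Introduction

A useful prediction set should be small and should cover the response at the stated rate for nearly every subject. Both goals become harder when the chance of recording a response depends on its value, because the complete cases then misrepresent the population. Yi et al. (2026) treat this problem by combining conformal prediction (Vovk et al., 2005), likelihood ratio weights (Tibshirani et al., 2019) and the density-based partitions of Izbicki et al. (2022). Their main result, Theorem 3, states that the resulting set converges to the highest prediction density (HPD) set and has asymptotic conditional coverage. In this paper, we prove that theorem by an elementary argument.

Results of this kind are usually obtained by following the calibration threshold. For complete data, Izbicki et al. (2022) prove convergence to the HPD set when the response is bounded and the density of the score is bounded above and, near the target quantile, below. Min et al. (2026) allow a known covariate shift and pass from the fitted threshold to the conditional quantile through intermediate quantiles. Conrad et al. (2026) invert a localized distribution function, and Ohn (2026) derives minimax rates under margin conditions. These last three papers obtain error rates, which we do not seek.

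The argument closest to ours is that of Chernozhukov et al. (2021, Lemma 1), from which we take the idea of comparing a conformal rank with a probability integral transform. That lemma involves neither weights nor a partition. It assumes uniform convergence of an empirical distribution function to a Lipschitz limit. To adapt it directly, one would have to prove such convergence for a ratio of sums with estimated weights, inside regions whose probabilities may vanish.

We avoid that work in three ways. First, we clear the denominator in the weighted quantile. Membership in the prediction set is then the sign of a statistic that is linear in the weights, so no ratio has to be controlled and no quantile has to be inverted.

Second, we condition on the test response as well as the test covariate. The calibration scores are then compared with one fixed number, and Chebyshev's inequality is the only concentration bound required.

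Third, we express the conditional mean through a second draw from the region of the test point. This draw has the same distribution as the test point, so estimation errors need no analysis region by region. The underlying symmetry is familiar from consistency proofs for local averaging and partitioning estimates (Stone, 1977; Györfi et al., 2002, Chapter 4).

These comparisons of technique concern the related papers above. We have not been able to consult the proof in Section S1.3 of the supplement to Yi et al. (2026), and we use no lemma from it.

Section 2 describes the procedure and its sign representation. Section 3 states the results, Section 4 gives two examples, and Section 5 concludes. The proofs appear in Section S1, and the proof of the main theorem is Section S1.2.

## 2. Proposed Approach

### 2.1 Setup and Motivation

Let $(Z_i,\delta_i)$, $i=1,\dots,n$, be independent draws from a fixed distribution, where $Z_i=(\mathbf X_i,Y_i)$ and $Y_i$ is recorded only when $\delta_i=1$. Write $Z=(\mathbf X,Y)$ for the independent new subject $(\mathbf X_{n+1},Y_{n+1})$. Let $f(y\mid\mathbf x)$ be the conditional density of the response, let $p(B)=\mathbb P(\mathbf X\in B)$ be the covariate distribution, and fix $\alpha\in(0,1)$.

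Put $\pi=\mathbb P(\delta_i=1)$ and $e(z)=\mathbb P(\delta_i=1\mid Z_i=z)$. When $e>0$, the density ratio between the population and the complete cases is $w=\pi/e$. Thus $w\ge\pi$, and conditioning on $Z_i$ gives, for bounded $h$,

$$
\mathbb E\{\delta_i h(Z_i)\}=\pi\,\mathbb E\{h(Z_i)/w(Z_i)\}. \tag{2.1}
$$

The conditional distribution function of the density value, and the profile distance of Izbicki et al. (2022), are

$$
G(t\mid\mathbf x)=\mathbb P\{f(Y\mid\mathbf X)\le t\mid \mathbf X=\mathbf x\},\qquad
d^2(\mathbf x,\mathbf x')=\int_0^\infty\{G(t\mid\mathbf x)-G(t\mid\mathbf x')\}^2\,dt .
$$

### 2.2 Localized Weighted Conformal Prediction

The sample is split, independently of its values, into a training half $\mathcal D_t$ and a calibration half $\mathcal D_c$ of size $m=\lfloor n/2\rfloor$. The training half supplies a density estimate $\widehat f$, a positive weight estimate $\widehat w$, and a countable partition $\{A_j\}$ of the covariate space. These objects are measurable, and any randomness used in fitting them is counted as part of $\mathcal D_t$. Let $A(\mathbf x)$ be the region containing $\mathbf x$, and put $\widehat S_i=\widehat f(Y_i\mid\mathbf X_i)$.

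For a candidate $(\mathbf x,y)$, place mass $\delta_i\mathbb I\{\mathbf X_i\in A(\mathbf x)\}\widehat w(Z_i)$ at $-\widehat S_i$ for each $i\in\mathcal D_c$, and mass $\widehat w(\mathbf x,y)$ at $-\widehat f(y\mid\mathbf x)$. Normalize these masses, and let $\widehat r_\alpha(\mathbf x,y)$ be the $(1-\alpha)$ quantile of the resulting distribution. Here the $\tau$ quantile of a distribution function $F$ is $\inf\{t:F(t)\ge\tau\}$. The prediction set is

$$
\widehat C(\mathbf x)=\{y:-\widehat f(y\mid\mathbf x)\le\widehat r_\alpha(\mathbf x,y)\}.
$$

This is the output of Algorithm 2 of Yi et al. (2026), where the partition comes from K-means clustering. Their Algorithm 1 is the case of a single region.

### 2.3 Sign Representation

For a distribution with finite support, a number $r$ is at most the $(1-\alpha)$ quantile exactly when the mass strictly below $r$ is less than $1-\alpha$. Equivalently, the mass at or above $r$ exceeds $\alpha$. Take $r=-\widehat f(y\mid\mathbf x)$ and multiply by the total weight. Then $y\in\widehat C(\mathbf x)$ if and only if

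$$
\sum_{i\in\mathcal D_c}\delta_i\,\mathbb I\{\mathbf X_i\in A(\mathbf x)\}\,\widehat w(Z_i)\big[\mathbb I\{\widehat S_i\le\widehat f(y\mid\mathbf x)\}-\alpha\big]+(1-\alpha)\,\widehat w(\mathbf x,y)>0. \tag{2.2}
$$

This is the only property of the procedure that we use.

## 3. Theoretical Results

Our theorems are numbered to match those of Yi et al. (2026). We begin with the two finite-sample bounds, neither of which is needed for Theorem 3.

**Assumption 1.** The propensity score satisfies $e(Z)>0$ almost surely.

Equivalently, the population distribution is absolutely continuous with respect to that of the complete cases. Let $\mathbb E_{\rm obs}$ denote integration over the complete-case distribution with $\mathcal D_t$ held fixed, and let $\ell_\alpha(u)=\max\{(1-\alpha)u,-\alpha u\}$.

**Theorem 1.** *Under Assumption 1, if $\mathbb E_{\rm obs}\widehat w<\infty$, then*

$$
\mathbb P\{Y\in\widehat C(\mathbf X)\mid\mathcal D_t\}\ge1-\alpha-\mathbb E_{\rm obs}\,\ell_\alpha(w-\widehat w).
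$$

**Theorem 2.** *Under the same conditions, every region with $p(A_j)>0$ satisfies*

$$
\mathbb P\{Y\in\widehat C(\mathbf X)\mid\mathbf X\in A_j,\mathcal D_t\}\ge1-\alpha-\frac{\mathbb E_{\rm obs}\{\ell_\alpha(w-\widehat w)\,\mathbb I(\mathbf X\in A_j)\}}{p(A_j)}.
$$

When $\mathbb E_{\rm obs}\widehat w=1$, the positive and negative parts of $w-\widehat w$ have equal means. The loss in Theorem 1 is then $\mathbb E_{\rm obs}|w-\widehat w|/2$. This is the total variation bound of Lei and Candès (2021), which Choi (2026) applies to joint shifts.

**Remark 1** (Constants). Yi et al. (2026) model the odds of nonresponse $O=1/e-1$ and estimate them by $\widehat O$. With $\mathcal E=\mathbb E_{\rm obs}|\widehat O-O|$, they state the marginal loss as $\mathcal E/2$ and the local loss as $(1-\alpha/2)\mathcal E/p(A_j)$. Rescaling $\widehat w$ does not affect (2.2), so we may take $\widehat w=\pi(1+\widehat O)$, which gives

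$$
\mathbb E_{\rm obs}\,\ell_\alpha(w-\widehat w)\le\pi\max(\alpha,1-\alpha)\,\mathcal E .
$$

Their local bound therefore follows whenever $\alpha\le2/3$. If $\mathbb E_{\rm obs}\widehat O=\mathbb E_{\rm obs}O$, the left side equals $\pi\mathcal E/2$, and both of their bounds follow for every $\alpha$. Example 2 shows that neither printed bound holds without some restriction.

We now turn to the main theorem, whose benchmark is the following set.

**Definition 1.** The HPD set is $C(\mathbf x)=\{y:f(y\mid\mathbf x)\ge Q_f(\alpha\mid\mathbf x)\}$, where $Q_f(\alpha\mid\mathbf x)$ is the $\alpha$ quantile of $G(\cdot\mid\mathbf x)$.

In the next assumptions, convergence in probability refers to $\mathcal D_t$ and $Z$ jointly.

**Assumption 2.** There is a constant $M$ such that $0<\widehat w(Z)\le M$ almost surely, and $\widehat w(Z)-w(Z)=o_P(1)$.

**Assumption 3.** The density estimate satisfies $\widehat f(Y\mid\mathbf X)-f(Y\mid\mathbf X)=o_P(1)$.

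**Assumption 4.** For every $\mathbf x$, the function $G(\cdot\mid\mathbf x)$ is continuous.

**Assumption 5.** The region $A=A(\mathbf X)$ satisfies $n\,p(A)\to\infty$ in probability, and its diameter $D=\sup_{\mathbf x,\mathbf x'\in A}d(\mathbf x,\mathbf x')$ is $o_P(1)$.

Section S1.3 checks that Assumptions 2–5 of Yi et al. (2026) imply our Assumptions 1–5. The next result therefore contains their Theorem 3.

**Theorem 3.** *Under Assumptions 1–5,*

$$
\theta_n:=\mathbb P\{Y\in C(\mathbf X)\,\triangle\,\widehat C(\mathbf X)\}\to0,
$$

*where $\triangle$ denotes symmetric difference. Moreover, there are nonrandom sets $\Lambda_n$ with $\mathbb P(\mathbf X\in\Lambda_n)\ge1-\sqrt{\theta_n}$ and*

$$
\sup_{\mathbf x\in\Lambda_n}\big|\mathbb P\{Y\in\widehat C(\mathbf X)\mid\mathbf X=\mathbf x\}-(1-\alpha)\big|\le\sqrt{\theta_n}.
$$

*The same holds, with random $\Lambda_n$, when coverage is also conditioned on $\mathcal D_t$ or on the whole sample.*

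## 4. Examples

**Example 1** (Gaussian errors). Let $Y\mid\mathbf X=\mathbf x$ be normal with an arbitrary mean function and unit variance. For $t=\phi(u)$ with $u>0$, we have $G(t\mid\mathbf x)=2\{1-\Phi(u)\}$, where $\phi$ and $\Phi$ are the standard normal density and distribution function. Hence $\partial G/\partial t=2/u$, which is unbounded as $u\downarrow0$. The Lipschitz condition of Yi et al. (2026) fails for this model, whereas our Assumption 4 holds.

**Example 2** (Finite-sample constants). Let $Y$ be independent of $\mathbf X$, with density proportional to $1+O(y)$ on $(0,1)$, and let $e=1/(1+O)$. The recorded responses are then uniform. Use a single region and $\widehat f(y\mid\mathbf x)=2y$. Applying the law of large numbers to (2.2) at each $y$, and then bounded convergence, shows that coverage tends to $\mathbb P(Y>t)$, where $t$ solves

$$
\int_0^t\{1+\widehat O(y)\}\,dy=\alpha\int_0^1\{1+\widehat O(y)\}\,dy .
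$$

(a) Take $\alpha=0.1$, $O=0.1+\mathbb I(y\le0.1)$ and $\widehat O=0.1$. Then $t=0.1$, and coverage tends to $0.99/1.2=0.825$. The printed marginal bound is $1-\alpha-\mathcal E/2=0.85$.

(b) Take $\alpha=0.9$, $O=0.1$ and $\widehat O=0.1+5\,\mathbb I(y>0.99)$. Then $t=1.035/1.1$, and coverage tends to $0.065/1.1<0.06$. The printed local bound is $1-\alpha-(1-\alpha/2)\mathcal E=0.0725$.

Both cases have the form $O=g\,q(y,\gamma)$ used by Yi et al. (2026), with $g=\widehat g=0.1$ and $q(y,\gamma)=1+\gamma\,\mathbb I(y\in B)$ for an interval $B$. In both cases the limiting coverage equals the lower bound in our Theorem 1, taken with $\widehat w=\pi(1+\widehat O)$.

## 5. Discussion

Convergence to the HPD set is a statement about whether one random response is classified in the same way by two sets. It can therefore be proved at that response, without locating the boundary of the conformal set. This is why no lower bound on the density of the score is needed.

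The missingness mechanism enters only through (2.1) and the consistency of $\widehat w$. As in Yi et al. (2026), identification and consistent estimation of the propensity score remain hypotheses that must be justified in each application.

## Supplementary Materials

## S1. Technical Proofs

### S1.1 Proofs of Theorems 1 and 2

Condition on $\mathcal D_t$ and fix a region $A_j$. Give the new subject its own indicator $\delta_{n+1}$, drawn from the same missingness mechanism. The pairs $(Z_i,\delta_i)$ with $i\in\mathcal D_c\cup\{n+1\}$ are then independent and identically distributed. With all sums taken over these indices, define

$$
a_i=\delta_i\,\mathbb I(\mathbf X_i\in A_j)\,\widehat w(Z_i),\qquad
I_i=\mathbb I\Big\{\sum_k a_k\,\mathbb I(\widehat S_k\le\widehat S_i)\le\alpha\sum_k a_k\Big\}.
$$

We have $\sum_i a_i(I_i-\alpha)\le0$, which is the weighted rank inequality of Harrison (2012). It is trivial if every $I_i$ vanishes. Otherwise, choose $i^*$ with the largest $\widehat S_i$ among the indices with $I_i=1$, and note that

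$$
\sum_i a_iI_i\le\sum_k a_k\,\mathbb I(\widehat S_k\le\widehat S_{i^*})\le\alpha\sum_k a_k .
$$

The terms $a_i(I_i-\alpha)$ are integrable and have a common mean, so $\mathbb E\{a_{n+1}(I_{n+1}-\alpha)\}\le0$. When $a_{n+1}>0$, (2.2) gives $I_{n+1}=\mathbb I\{Y\notin\widehat C(\mathbf X)\}$. Writing $\mu(\mathbf x,y)=\mathbb P\{y\notin\widehat C(\mathbf x)\}$ and $\mathbb I_j=\mathbb I(\mathbf X\in A_j)$, we obtain $\mathbb E_{\rm obs}\{\widehat w\,(\mu-\alpha)\mathbb I_j\}\le0$. Since $-\alpha\le\mu-\alpha\le1-\alpha$,

$$
\begin{aligned}
\mathbb P\{Y\notin\widehat C(\mathbf X),\,\mathbf X\in A_j\}-\alpha\,p(A_j)
&=\mathbb E_{\rm obs}\{w\,(\mu-\alpha)\mathbb I_j\}\\
&\le\mathbb E_{\rm obs}\{(w-\widehat w)(\mu-\alpha)\mathbb I_j\}\\
&\le\mathbb E_{\rm obs}\{\ell_\alpha(w-\widehat w)\,\mathbb I_j\}.
\end{aligned}
$$

Summing over $j$ proves Theorem 1, and dividing by $p(A_j)$ proves Theorem 2. ∎

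### S1.2 Proof of Theorem 3

Put $S=f(Y\mid\mathbf X)$, $\widehat S=\widehat f(Y\mid\mathbf X)$ and $U=G(S\mid\mathbf X)$. By Assumption 4, $U$ is uniform on $(0,1)$ given $\mathbf X$. Let $T$ be the left side of (2.2) at $(\mathbf x,y)=Z$, divided by $\pi m\,p(A)$, which is positive almost surely. By (2.2) and Definition 1,

$$
Y\in\widehat C(\mathbf X)\iff T>0,\qquad\quad Y\in C(\mathbf X)\iff U-\alpha\ge0. \tag{S.1}
$$

We show that $T=U-\alpha+o_P(1)$.

Let $\mathcal F=\sigma(\mathcal D_t,Z)$. Given $\mathcal F$, draw $Z'=(\mathbf X',Y')$ from the population distribution conditioned on $\mathbf X'\in A$, and define $S'$ and $\widehat S'$ from it as above. Given $\mathcal D_t$, this amounts to choosing $A_j$ with probability $p(A_j)$ and then sampling within $A_j$. Hence $(\mathcal D_t,Z')$ has the same distribution as $(\mathcal D_t,Z)$, and Assumptions 2 and 3 also hold at $Z'$.

*Step 1: One variance and one mean.* Given $\mathcal F$, the $m$ summands in (2.2) are independent, identically distributed, and at most $M\,\mathbb I(\mathbf X_i\in A)$ in absolute value. By Assumption 5,

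$$
\operatorname{Var}(T\mid\mathcal F)\le\frac{M^2}{\pi^2m\,p(A)}=o_P(1).
$$

The last term of (2.2) contributes at most $M/\{\pi m\,p(A)\}=o_P(1)$ to $T$. The conditional Chebyshev inequality and (2.1) therefore give

$$
T=\mathbb E\Big[\frac{\widehat w(Z')}{w(Z')}\big\{\mathbb I(\widehat S'\le\widehat S)-\alpha\big\}\,\Big|\,\mathcal F\Big]+o_P(1).
$$

Since $w\ge\pi$, the ratio $\widehat w(Z')/w(Z')$ is bounded and tends to one in probability, hence in $L^1$. Thus

$$
T=H-\alpha+o_P(1),\qquad\text{where } H=\mathbb P(\widehat S'\le\widehat S\mid\mathcal F).
$$

*Step 2: $H$ approaches $U$.* Fix $\varepsilon>0$. Monotonicity of $G$ and the Cauchy–Schwarz inequality give, for all $t$, $\mathbf x$ and $\mathbf x'$,

$$
G(t\mid\mathbf x')\le\frac1\varepsilon\int_t^{t+\varepsilon}G(s\mid\mathbf x')\,ds\le G(t+\varepsilon\mid\mathbf x)+\frac{d(\mathbf x,\mathbf x')}{\sqrt\varepsilon}. \tag{S.2}
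$$

Let $b=\mathbb P(|\widehat S-S|+|\widehat S'-S'|>\varepsilon\mid\mathcal F)$. Assumption 3, applied at $Z$ and at $Z'$, gives $\mathbb E b\to0$. Given $\mathcal F$ and $\mathbf X'$, the distribution function of $S'$ is $G(\cdot\mid\mathbf X')$, so

$$
\mathbb E\{G(S-\varepsilon\mid\mathbf X')\mid\mathcal F\}-b\le H\le\mathbb E\{G(S+\varepsilon\mid\mathbf X')\mid\mathcal F\}+b .
$$

Apply (S.2) to each side, using $d(\mathbf X,\mathbf X')\le D$. Since $U$ lies between $G(S-2\varepsilon\mid\mathbf X)$ and $G(S+2\varepsilon\mid\mathbf X)$,

$$
|H-U|\le\{G(S+2\varepsilon\mid\mathbf X)-G(S-2\varepsilon\mid\mathbf X)\}+D/\sqrt\varepsilon+b .
$$

The last two terms are $o_P(1)$. The first has a distribution that does not depend on $n$, and it tends to zero as $\varepsilon\downarrow0$ by Assumption 4. Hence $H=U+o_P(1)$, and so $T=U-\alpha+o_P(1)$.

*Step 3: Comparing signs.* By (S.1), for every $\varepsilon>0$,

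$$
\theta_n\le\mathbb P(|U-\alpha|\le\varepsilon)+\mathbb P\{|T-(U-\alpha)|>\varepsilon\}\le2\varepsilon+o(1).
$$

Thus $\theta_n\to0$.

Conditional coverage follows from this, as Izbicki et al. (2022) observed. Put $h_n(\mathbf x)=\mathbb P\{Y\in C(\mathbf X)\triangle\widehat C(\mathbf X)\mid\mathbf X=\mathbf x\}$ and $\Lambda_n=\{\mathbf x:h_n(\mathbf x)\le\sqrt{\theta_n}\}$. Since $\mathbb E h_n(\mathbf X)=\theta_n$, Markov's inequality gives $\mathbb P(\mathbf X\notin\Lambda_n)\le\sqrt{\theta_n}$. The set $C(\mathbf x)$ has conditional coverage exactly $1-\alpha$, and that of $\widehat C(\mathbf x)$ differs from it by at most $h_n(\mathbf x)$. The same argument applies when $h_n$ is also conditioned on $\mathcal D_t$ or on the whole sample. ∎

### S1.3 The Original Assumptions

For some sequences $\eta_n,\rho_n\to0$, Theorem 3 of Yi et al. (2026) assumes the four conditions below. We check that they imply ours.

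*Weights.* They assume that $w$ and $\widehat w$ are almost surely bounded away from zero and infinity, and that

$$
\mathbb P\Big(\mathbb E\big[\sup_y|\widehat w(\mathbf X,y)-w(\mathbf X,y)|^2\,\big|\,\widehat w\big]\ge\eta_n\Big)\le\rho_n .
$$

Boundedness of $w$ gives Assumption 1. Markov's inequality gives $\mathbb P\{|\widehat w(Z)-w(Z)|>\varepsilon\}\le\rho_n+\eta_n/\varepsilon^2$, so Assumption 2 holds.

*Density.* They assume, for each region,

$$
\mathbb P\Big\{\sup_{\mathbf x\in A_j}\sup_y|\widehat f(y\mid\mathbf x)-f(y\mid\mathbf x)|\ge\eta_n\Big\}\le\rho_n .
$$

For a given partition, independence of $Z$ and $\mathcal D_t$ yields $\mathbb P(|\widehat S-S|\ge\eta_n)\le\sum_jp(A_j)\rho_n=\rho_n$, so Assumption 3 holds. For a fitted partition, the numbering of the regions is arbitrary, and the condition can be read in two ways. If it holds conditionally on the partition, the same calculation applies. If it holds for every region selected using $\mathcal D_t$, select one with error at least $\eta_n$ whenever such a region exists. This again gives the bound $\rho_n$.

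*Regularity.* They assume that $|G(t\mid\mathbf x)-G(t'\mid\mathbf x')|\le L\{|t-t'|+d(\mathbf x,\mathbf x')\}$, which implies Assumption 4. Under this condition (S.2) can be omitted, because the two-sided bound on $H$ in Step 2 gives $|H-U|\le L(\varepsilon+D)+b$ directly.

*Partition.* They assume that each region has $n\,p(A_j)\to\infty$ and diameter tending to zero. Because the regions change with $n$, we read this as holding along every sequence of regions. It then holds for the region containing $\mathbf X$, which is Assumption 5.
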